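\documentclass[reqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Critical Window Radius for Multiple Change-point Detection\\ in GARCH Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many observations are needed on each side of a change-point in a piecewise GARCH series of length $n$, when false detections must be controlled over the whole stationarity region. The model class is Gaussian GARCH with $k$ volatility components, and the change is between any two GARCH(1,1) regimes of finite variance. The critical window radius has order $\log n$, unless the change is a pure change of scale and the class has a component to spare. In that case the order is $(\log n)^{\min(\kappa,2)}$, where $\kappa\neq2$ is the tail index of the squared series. Heavier tails therefore make the change easier to detect. For $\kappa>2$ and one spare component we obtain the exact constant. A single likelihood ratio scan, with a finite-sample error guarantee, attains all of these boundaries.
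\end{abstract}

\section{Introduction}

Changes in volatility are among the most studied change-points in non-linear time series. Kokoszka and Leipus (2000) estimated a single change in ARCH models. For multiple changes, Davis et al.\ (2008) used minimum description length, Bardet et al.\ (2012) used penalized quasi-likelihood, and Fryzlewicz and Subba Rao (2014) used binary segmentation. The available theory for these methods requires segments whose lengths grow like a power of the sample size $n$.

Scan methods use much shorter stretches of data. Yau and Zhao (2016) compared likelihoods within a moving window of radius $h$ in autoregressive models. Ng, Pan and Yau (2017) extended this scan to general models, including GARCH, and later added bootstrap confidence intervals (Ng et al., 2022). Their 2017 paper takes $h\ge d(\log n)^3$ and a compact parameter space. Its starting point, Lemma 6.1 there, is that the log-likelihood ratio at a change-point grows linearly in $h$. It leaves open how small $h$ can be, and what happens near the boundary of the stationarity region, where fitted GARCH models often lie.

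For independent data the first question is well understood. A change of fixed size requires of order $\log n$ observations on each side; see Chan and Walther (2013), Wang et al.\ (2020) and Verzelen et al.\ (2023). Pein et al.\ (2017) showed that this order persists when every segment has its own unknown variance, and Moen (2024) obtained minimax rates for a single change in variance. We know of no corresponding detection boundary for GARCH models.

There is a familiar reason to expect a different answer. A neglected shift in variance makes a fitted GARCH model look nearly integrated (Diebold, 1986; Lamoureux and Lastrapes, 1990; Mikosch and St\u{a}ric\u{a}, 2004; Hillebrand, 2005). Such a model acts as a filter that tracks the volatility (Nelson and Foster, 1994). Similarly, Romano et al.\ (2022) showed that random walk fluctuations limit the information about a shift in mean. These papers do not determine when a volatility break can be distinguished from every stationary member of the class.

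In this paper we answer that question. We show that the log-likelihood ratio at a change-point has order $h^{1/\gamma}$, for an explicit $\gamma\in[1,2]$, and that the critical radius has order $(\log n)^\gamma$. The mechanism can be described informally as follows. A spare volatility component with forgetting rate $b$ reaches a new level in about $1/b$ steps, and loses about $1/b$ in log-likelihood on the way. Its fluctuations cost about $hb$ if the squared series has finite variance. If the squared series has tail index $\kappa\in(1,2)$, rare bursts raise this cost to $hb^{\kappa-1}$. The best choice of $b$ leaves a loss of order $h^{1/2}$ or $h^{1/\kappa}$. The main work is to prove that no other parameter in the non-compact parameter space does better.

Section \ref{sec:set} describes the models and defines $\gamma$. Section \ref{sec:scan} gives the scan and the main theorems. Section \ref{sec:ex} contains examples, Section \ref{sec:con} concludes, and Section \ref{sec:proof} contains the proofs.

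\section{Basic settings and assumptions}\label{sec:set}

Let $\{\epsilon_t\}$ be i.i.d.\ $N(0,1)$ and fix $k\ge1$. The GARCH model with $k$ components is
\begin{equation}\label{model}
X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^k u_{i,t},\qquad u_{i,t+1}=a_iX_t^2+\beta_iu_{i,t},
\end{equation}
where $\omega>0$, $a_i\ge0$ and $0\le\beta_i<1$. For $k=1$ this is GARCH(1,1). Models with several components go back to Ding and Granger (1996) and Engle and Lee (1999). Let $\M_k$ be the set of laws of all strictly stationary solutions in which the state $(u_{i,t})_{i\le k}$ is a function of $\epsilon_{t-1},\epsilon_{t-2},\dots$. We place no compactness or moment restriction on $\M_k$.

A \emph{piecewise $\M_k$ series} $X_1,\dots,X_n$ has change-points $0=\tau_0<\tau_1<\dots<\tau_m<\tau_{m+1}=n$. Its segments $(\tau_{j-1},\tau_j]$ are independent stretches of processes in $\M_k$, and consecutive segments have different laws. We study the detection of a change of the following kind. The remaining segments are arbitrary.

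\begin{assumption}\label{asp}
The laws $P_1\ne P_2$ before and after the change do not depend on $n$. Each is a GARCH(1,1) law with finite variance: under $P_j$,
\[
\sigma_t^2=s_j+U_t,\qquad U_{t+1}=A_jX_t^2+B_jU_t,\qquad s_j>0,\quad A_j,B_j\ge0,\quad A_j+B_j<1 .
\]
By convention $B_j=0$ if $A_j=0$.
\end{assumption}

\subsection{The critical exponent}

We call the change a \emph{scale change} if $(A_1,B_1)=(A_2,B_2)=(A,B)$. Then only the intercept changes, and $P_2$ is a rescaling of $P_1$. The two regimes use $k_0=\mathbf 1\{A>0\}$ components. A scale change is \emph{absorbable} if $k>k_0$.

For $A>0$, let $\kappa$ be the positive solution of $\E(A\epsilon_1^2+B)^\kappa=1$. For $A=0$, put $\kappa=\infty$. Since $A+B<1$, we have $\kappa>1$. Moreover $\kappa>2$ exactly when $3A^2+2AB+B^2<1$. For $1\le r<\kappa$ we have $\E(A\epsilon_1^2+B)^r<1$ and $\E\sigma_t^{2r}<\infty$. If $A>0$, the theorem of Kesten (1973) and Goldie (1991) gives
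\begin{equation}\label{tail}
\Pb(\sigma_t^2>x)\sim c\,x^{-\kappa}\quad(x\to\infty)\qquad\text{for some }c>0;
\end{equation}
see also Mikosch and St\u{a}ric\u{a} (2000). Define
\[
\gamma=\begin{cases}\min(\kappa,2)&\text{for an absorbable scale change},\\ 1&\text{for every other change}.\end{cases}
\]
Let $K(x)=\frac12(\log x+x^{-1}-1)$. For a scale change with $\kappa>2$, define
\begin{equation}\label{VJ}
V=\E\sigma_t^4\;\E\sigma_t^{-4},\qquad
J=\int_0^\infty \E K\Big(1+\frac{(s_1-s_2)e^{-y}}{\sigma_t^2}\Big)dy,\qquad
h_n^*=\frac{(\log n)^2}{2VJ},
\end{equation}
with expectations under $P_2$. Both $V$ and $J$ are positive and finite, and $V$ has the same value under $P_1$.

\section{Detection of multiple change-points by a likelihood ratio scan}\label{sec:scan}

\subsection{Error control and detection}

As in Fryzlewicz (2024), a \emph{procedure} reports a collection of intervals, each of which is claimed to contain a change. An interval is \emph{false} if it lies within one segment. Fix $\alpha\in(0,1)$. A procedure has \emph{level $\alpha$} if, for every piecewise $\M_k$ series, it reports a false interval with probability at most $\alpha$. It \emph{detects $\tau$ within $h$} if some reported interval contains $\tau$ and $\tau+1$ and lies in $(\tau-h,\tau+h]$.

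\subsection{The scan statistic}

We treat the initial state as a parameter. Let $\Theta$ be the set of all $\theta=(\omega,(a_i,\beta_i,u_{i,1})_{i\le k})$ with $\omega>0$, $a_i,u_{i,1}\ge0$ and $0\le\beta_i<1$. Given $\theta$ and $x=(x_1,\dots,x_N)$, the recursion in \eqref{model} produces fitted variances $v_t=\omega+\sum_iu_{i,t}$. Put
\[
p_\theta(x)=\prod_{t=1}^N\frac{\exp\{-x_t^2/(2v_t)\}}{\sqrt{2\pi v_t}},\qquad q(x)=\int_\Theta p_\theta(x)w(\theta)\,d\theta .
\]
Here $w$ is any fixed probability density that is continuous and positive on $\Theta$.

\medskip\noindent{\bf First step: Report significant windows.}
Let $H=\lceil(\log n)^3\rceil$. For $1\le h\le H$ and $h\le t\le n-h$, compute
\[
S_h(t)=\log\frac{q(X_{t-h+1},\dots,X_t)\;q(X_{t+1},\dots,X_{t+h})}{\sup_{\theta\in\Theta}p_\theta(X_{t-h+1},\dots,X_{t+h})}.
\]
Report the window $(t-h,t+h]$ if $S_h(t)>\log(nH/\alpha)$.

\medskip\noindent{\bf Second step: Count and localize.}
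Let $\hat m$ be the largest number of pairwise disjoint reported windows. Select $\hat m$ such windows so that the longest is as short as possible.

\medskip
This is the statistic of Ng et al.\ (2017), without the factor $1/h$, with a free initial state, and with averages in place of the two maxima in the numerator. Comparing a density with a maximized null likelihood is the device of universal inference (Wasserman et al., 2020). The scan does not use $\kappa$, the type of the change or its size.

\subsection{Asymptotic properties}

The first result holds for every sample size.

\begin{theorem}\label{thm1}
The scan has level $\alpha$. In particular, $\Pb(\hat m>m)\le\alpha$.
\end{theorem}

The next two theorems identify the critical radius.

\begin{theorem}\label{thm2}
Let $\tau$ be a change-point satisfying Assumption \ref{asp}, with both adjacent segments of length at least $h=h(n)$. The scan detects $\tau$ within $h$ with probability tending to one if either
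\begin{itemize}
\item[(i)] $h/(\log n)^\gamma\to\infty$, or
\item[(ii)] $\tau$ is a scale change, $\kappa>2$, $k=k_0+1$, and $h\ge(1+\varepsilon)h_n^*$ for some $\varepsilon>0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm3}
Let $P_1,P_2$ satisfy Assumption \ref{asp} and let $h=h(n)\to\infty$. Suppose that either
\begin{itemize}
\item[(i)] $h/(\log n)^\gamma\to0$, where $\kappa\ne2$ if the change is absorbable, or
\item[(ii)] the change is absorbable, $\kappa>2$, and $h\le(1-\varepsilon)h_n^*$ for some $\varepsilon>0$.
\end{itemize}
Then the following statements hold.
\begin{itemize}
\item[(a)] Let $\mathcal A_n\subset\mathbb R^{2h}$ be any rejection region whose probability, for a window centered at the change, is bounded away from zero. There are laws $Q_n\in\M_k$ such that a series of length $n$ from $Q_n$, which has no change-point, has a window in $\mathcal A_n$ with probability tending to one.
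\item[(b)] For every level $\alpha$ procedure there is a piecewise $\M_k$ series, with all segments of length at least $h$, in which a change from $P_1$ to $P_2$ is detected within $h$ with probability at most $\alpha+o(1)$.
\end{itemize}
\end{theorem}

Part (a) applies to every scan of radius $h$, however long the true segments are. Part (b) applies to every procedure, and the series that it uses has of order $n/h$ change-points. Both parts remain true for any model class containing $\M_k$. For an absorbable change, $Q_n$ approaches the boundary of the parameter space. The theorem therefore does not conflict with linear growth of the likelihood ratio on a fixed compact set.

\begin{corollary}\label{cor}
Suppose that $m$ is fixed and every change satisfies Assumption \ref{asp}. Let $\bar\gamma\le2$ be the largest of their exponents. Suppose that all segments have length at least $2h$, where $h/(\log n)^{\bar\gamma}\to\infty$. Then, with probability at least $1-\alpha-o(1)$, we have $\hat m=m$, and each selected window has length at most $2h$ and contains exactly one change-point.
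\end{corollary}

\section{Examples}\label{sec:ex}

Table \ref{tab} collects the conclusions of Theorems \ref{thm2} and \ref{thm3}.

\begin{table}[ht]\centering
\begin{tabular}{llll}\toprule
Change & $k=1$ & $k=2$ & $k\ge3$\\\midrule
$(A_1,B_1)\ne(A_2,B_2)$ & $\log n$ & $\log n$ & $\log n$\\
Scale change, $1<\kappa<2$ & $\log n$ & $(\log n)^\kappa$ & $(\log n)^\kappa$\\
Scale change, $2<\kappa<\infty$ & $\log n$ & $h_n^*$ & $(\log n)^2$\\
Scale change in white noise & $h_n^*$ & $(\log n)^2$ & $(\log n)^2$\\\bottomrule
\end{tabular}
\caption{The critical radius. The entries $h_n^*$ include the exact constant; the others give the order.}\label{tab}
\end{table}

\noindent\textit{(A). White noise.} Here $V=1$. With $\rho=s_1/s_2-1$ and $\mathrm{Li}_2$ the dilogarithm,
\[
J=\tfrac12\{-\mathrm{Li}_2(-\rho)-\log(1+\rho)\}.
\]
In the GARCH(1,1) class, a doubling of the variance has critical radius about $9.02(\log n)^2$, and a halving about $7.73(\log n)^2$.

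\smallskip\noindent\textit{(B). Heavy-tailed ARCH(1).} If $B=0$, then $\kappa$ solves $(2A)^\kappa\Gamma(\kappa+\frac12)=\sqrt\pi$. For $k\ge2$, the exponent of a scale change takes every value in $(1,2)$ as $A$ ranges over $(3^{-1/2},1)$. At $A=\pi^{1/3}/2$ the critical radius has order $(\log n)^{3/2}$.

\smallskip\noindent\textit{(C). The designs in Section 4.2 of Ng et al.\ (2017).} Their Models (c)--(f) change $B$, so $\gamma=1$. Their Models (g)--(j) are scale changes with $2<\kappa<\infty$. For these, allowing a second component raises the critical radius from order $\log n$ to $h_n^*$.

\section{Conclusion}\label{sec:con}

Any radius of larger order than $(\log n)^2$ suffices for every change between GARCH(1,1) regimes of finite variance, and the exponent $2$ cannot be lowered. The exponent for a given change depends on whether the model class can track it, and on the tails of the series.

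The results assume Gaussian innovations and independent segments. At $\kappa=2$ we have proved only the upper bound for absorbable changes. We have not treated regimes of infinite variance, nor found the constant when two or more components are spare. The power statements are first-order asymptotics, and we have not studied the numerical evaluation of $S_h(t)$.

\section{Proofs}\label{sec:proof}

In the lemmas, Assumption \ref{asp} holds. We relabel the window centered at the change as $1,\dots,N$, where $N=2h\to\infty$, and write $S$ for its scan statistic. Half $1$ is $[1,h]$ and half $2$ is $(h,N]$. The true conditional variances are $\sigma_t^2$, and $p_0$ is the product of the $N(0,\sigma_t^2)$ densities at $X_t$.

Let $\F_0$ contain the stationary past of each regime before its half begins, and let $\F_t=\F_0\vee\sigma(\epsilon_1,\dots,\epsilon_t)$. Then $p_0$ is the density of the window given $\F_0$, and $\xi_t=X_t^2-\sigma_t^2$ is a martingale difference sequence. ``With high probability'' (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $N$ or $\theta$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm.

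For $0<\lambda<\frac12$, let $K_\lambda(x)=\frac12\log x+\frac1{2\lambda}\log(1-\lambda+\lambda/x)$, and put
\[
F_\lambda(\theta)=\sum_{t=1}^NK_\lambda(v_t/\sigma_t^2),\qquad G(\theta)=\sum_{t=1}^N\min\{(v_t/\sigma_t^2-1)^2,1\}.
\]
The function $K_\lambda$ is positive for $x\ne1$, diverges at $0$ and $\infty$, and satisfies $K_\lambda(x)\sim(1-\lambda)(x-1)^2/4$ as $x\to1$. Hence $F_\lambda\ge c_\lambda G$. Also $K_\lambda\uparrow K$ as $\lambda\downarrow0$.

Let $\Theta_N$ consist of the parameters whose coordinates all lie in $\{e^{l/N^3}:l\in\mathbb Z,\ |l|\le4N^5\}$ and satisfy $\beta_i\le1$. It has at most $N^C$ elements. For a scale change put $\mu=(1-B)/(1-A-B)$, so that $\E X_t^2=\mu s_j$ on half $j$.

\begin{lem}\label{lem1}
For each $\lambda$, w.h.p.\ $S\ge\min\{N,\min_{\Theta_N}F_\lambda\}-C\log N$.
\end{lem}

\begin{lem}\label{lem2}
Fix $j\in\{1,2\}$. Let $D=3$; for a scale change with $\kappa>2$, we also allow $D=\lceil N^{2/3}\rceil$. Put $g_l=\sum_ia_i\beta_i^l-A_jB_j^l$ and $g=(g_0,\dots,g_{D-1})$. Then w.h.p.\ $G(\theta)\ge cN\min\{|g|^2,1\}$ for all $\theta\in\Theta_N$.
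\end{lem}

\begin{lem}\label{lem3}
Consider a scale change. Let $T\to\infty$ with $T=o(N)$, and put $\zeta=(T/N)^{1/20}$. W.h.p., every $\theta\in\Theta_N$ with $G(\theta)\le T$ has a component $(a,\beta)$ such that $b=1-\beta$ satisfies
\begin{equation}\label{slow}
c/T\le b\le\zeta,\qquad cb\le a\le Cb .
\end{equation}
Moreover, $v_{t_0}\le C$ at some time $t_0\le CT$.
\end{lem}

\begin{lem}\label{lem4}
If $T=o(N^{1/\gamma})$, then w.h.p.\ $\min_{\Theta_N}G>T$.
\end{lem}

For a scale change and a component $(a,\beta)$ with $b=1-\beta>0$, define
\[
Z_t=a\sum_{l=0}^{t-2}\beta^l(X_{t-1-l}^2-\E X_{t-1-l}^2),\qquad
\bar s_t=\begin{cases}s_1,&t\le h,\\ s_2+(s_1-s_2)\beta^{t-h-1},&t>h.\end{cases}
\]
Summing the geometric series shows that the component equals
\begin{equation}\label{dec}
u_t=\frac{a\mu}{b}\,\bar s_t+\Big(u_1-\frac{a\mu}{b}s_1\Big)\beta^{t-1}+Z_t .
\end{equation}

\begin{lem}\label{lem5}
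Consider a scale change with $\kappa>2$. Let $I$ be half $j$, with at most $o(N)$ non-random times removed. Let $y_t$ be a fixed bounded function of the innovations of regime $j$ up to time $t$. Uniformly for $a\sqrt N$ and $b\sqrt N$ in a compact subset of $(0,\infty)$,
\[
\max_t|Z_t|=o_p(1),\qquad \sum_{t\in I}y_tZ_t=o_p(N^{3/4}),\qquad
\sum_{t\in I}y_tZ_t^2=\frac{h(a\mu)^2}{b}\,\E\sigma_t^4\,\E y_t+o_p(\sqrt N),
\]
where the expectations are under $P_j$.
\end{lem}

\begin{lem}\label{lem6}
Consider a scale change with $\kappa>2$ and $k=k_0+1$. For every $\varepsilon>0$ there is a $\lambda$ such that w.h.p.\ $\min_{\Theta_N}F_\lambda\ge(1-\varepsilon)\sqrt{NVJ}$.
\end{lem}

\begin{lem}\label{lem7}
Suppose that $\kappa\ne2$ if the change is absorbable. There are $Q=Q^{(N)}\in\M_k$ and sets $\mathcal U_N$ of states, with stationary $Q$-probability tending to one, with the following property. Let $p_z$ be the density of $N$ observations from $Q$, given the initial state $z$. For every sequence $z=z_N\in\mathcal U_N$, and for the window centered at the change,
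\[
\{\log(p_0/p_z)\}_+=O_p(N^{1/\gamma}).
\]
If the change is absorbable and $\kappa>2$, then $\log(p_0/p_z)\le(1+o_p(1))\sqrt{NVJ}$.
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Suppose that a window lies within one segment. Given the state at its first time, it has density $p_\theta$ for some $\theta\in\Theta$. The numerator in $S_h(t)$ is a probability density, so $\E e^{S_h(t)}\le1$. Markov's inequality and a union bound over at most $nH$ windows give the level. If no reported window is false, disjoint reported windows contain different change-points, and so $\hat m\le m$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2} and Corollary \ref{cor}]
The threshold of the scan is $(1+o(1))\log n$. In case (i) we may assume $h\le H$. Choose $T$ with $T/\log n\to\infty$ and $T=o(N^{1/\gamma})$. Lemmas \ref{lem1} and \ref{lem4} give $S\ge cT-C\log\log n$ w.h.p., so the window is reported. In case (ii) we may assume $h=\lceil(1+\varepsilon)h_n^*\rceil$. Then $\sqrt{NVJ}\ge\sqrt{1+\varepsilon}\,\log n$, and Lemmas \ref{lem1} and \ref{lem6} give the result.

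In the corollary the intervals $(\tau_j-h,\tau_j+h]$ are disjoint, and w.h.p.\ each contains a reported window. If also no reported window is false, then $\hat m=m$. Each of the $m$ selected windows then contains at least one change-point, and hence exactly one. Their lengths are at most $2h$ by the selection rule.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Let $P$ be the law of the window centered at the change. By Lemma \ref{lem7}, there are $\delta>0$ and $\varepsilon_n\to0$ such that $\Pb(p_0>n^{1-\delta}p_z)\le\varepsilon_n$ for all $z\in\mathcal U_N$. Thus, for every Borel set $\mathcal A$,
\begin{equation}\label{com}
P(\mathcal A)\le n^{1-\delta}Q(\mathcal A\mid z)+\varepsilon_n\qquad(z\in\mathcal U_N).
\end{equation}

(a) Cut a series from $Q$ into $M=\lfloor n/N\rfloor$ windows. By Markov's inequality, w.h.p.\ at least $M/2$ of them start in $\mathcal U_N$. By \eqref{com}, each such window falls in $\mathcal A_n$ with conditional probability at least $cn^{\delta-1}$, given the past. The probability that no window falls in $\mathcal A_n$ is therefore at most $(1-cn^{\delta-1})^{M/2}+o(1)$, which tends to zero.

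(b) We use a standard truncation argument; compare D\"umbgen and Spokoiny (2001). Let $M=\lfloor n/(3h)\rfloor$. Under $\Pb_0$, the series consists of $M$ independent blocks of length $N$ from $Q$. Each block is followed by a white noise segment of length at least $h$, whose law differs from $P_1$, $P_2$ and $Q$. Under $\Pb_i$, block $i$ has law $P$ instead.

Let $L$ be the likelihood ratio of $P$ to $Q$ on a block, and put $L'=\min(L,2n^{1-\delta})$. Integrating \eqref{com} over $\mathcal U_N$ gives $P(\mathcal A)\le2n^{1-\delta}Q(\mathcal A)+\varepsilon_n$ for large $n$. Taking $\mathcal A=\{L>L'\}$ yields $\E_Q(L-L')\le\varepsilon_n$. Also $\mathrm{Var}_QL'\le2n^{1-\delta}$. Writing $L_i$ for the value of $L$ on block $i$, we obtain
\[
\E_0\Big|\frac1M\sum_{i=1}^ML_i-1\Big|\le2\varepsilon_n+(2n^{1-\delta}/M)^{1/2}\to0 .
\]
To detect the change in block $i$ within $h$, a procedure must report an interval inside that block. Under $\Pb_0$, the probability of reporting an interval inside any block is at most $\alpha$. The average over $i$ of the detection probabilities under $\Pb_i$ is therefore at most $\alpha+o(1)$.
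\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem1}]
W.h.p., $N^{-6}\le X_t^2\le N^2$ and $\sigma_t^2\le N^2$ for all $t$, and $|\log p_0|\le CN\log N$. We work on this event.

On each half, embed the true parameter and initial state in $\Theta$, with unused components set to zero. Increase each coordinate by any amount in $[0,N^{-6}]$. Then $0\le v_t-\sigma_t^2\le CN^{-2}$, so the likelihood is at least half the true one. This cube has $w$-mass at least $N^{-C}$ w.h.p., because the initial state is tight. Hence the numerator in $S$ is at least $N^{-C}p_0$.

For the denominator it suffices to consider $\theta$ with $p_\theta\ge e^{-N}p_0$. Each factor of $p_\theta$ is at most $|X_t|^{-1}\le N^3$, so each is at least $e^{-CN\log N}$. It follows that $e^{-N^2}\le v_t\le e^{N^2}$ for all $t$, and that every coordinate of $\theta$ is at most $e^{2N^2}$. Round the coordinates upwards to obtain $\theta'\in\Theta_N$, so that $\theta\le\theta'\le e^{1/N^3}\theta+e^{-4N^2}$ coordinatewise. Induction on $t$ gives
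\[
u_{i,t}\le u_{i,t}'\le e^{t/N^3}\big(u_{i,t}+te^{-2N^2}\big).
\]
Thus $v_t\le v_t'\le(1+CN^{-2})v_t$, and $p_{\theta'}\ge p_\theta/2$.

We finish with a tempered likelihood argument in the manner of Barron and Cover (1991). A Gaussian integral shows that the $\lambda$-th power of the $t$-th factor of $p_{\theta'}/p_0$ has conditional mean $\exp\{-\lambda K_\lambda(v_t'/\sigma_t^2)\}$. Hence $\E\{(p_{\theta'}/p_0)^\lambda e^{\lambda F_\lambda(\theta')}\}=1$ for each fixed $\theta'$. By Markov's inequality and a union bound, w.h.p.\ $\log(p_{\theta'}/p_0)\le-F_\lambda(\theta')+C\log N$ on all of $\Theta_N$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem2}]
Fix $\theta$ and a time $t$ with at least $D$ predecessors in half $j$. Put $\mathcal H=\F_{t-D-1}$. Then
\[
v_t-\sigma_t^2=y+\sum_{l<D}g_lX_{t-1-l}^2
\]
for an $\mathcal H$-measurable $y$. Choose $R$ with $P_j(\sigma_t^2\le R)\ge3/4$. We claim that
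\begin{equation}\label{anti}
\Pb\big(|v_t/\sigma_t^2-1|\ge c|g|\ \big|\ \mathcal H\big)\ge c\qquad\text{on }\{\sigma_{t-D}^2\le R\}.
\end{equation}

If $D=3$, the three squares have conditional density at least $c$ on $[1,2]^3$. On this cube $\sigma_t^2\le C$, and the affine function above has modulus at least $\max_l|g_l|/4$ on at least half of the cube. This proves \eqref{anti}.

For the larger $D$, use $\sigma_{t+1}^2=s_j(1-B)+(A+B)\sigma_t^2+A\xi_t$. It gives
\begin{equation}\label{ma}
X_{t'}^2-\E(X_{t'}^2\mid\mathcal H)=\sum_{l=0}^{t'-t+D}\pi_l\,\xi_{t'-l},\qquad \sum_{l\ge0}\pi_lz^l=\frac{1-Bz}{1-(A+B)z},
\end{equation}
for $t'\ge t-D$ in the same half. Therefore $v_t-\sigma_t^2=y'+W$, where $y'$ is $\mathcal H$-measurable and $W=\sum_{l<D}(g*\pi)_l\,\xi_{t-1-l}$. The power series in \eqref{ma} and its reciprocal have absolutely summable coefficients. So the coefficient vector of $W$ has norm between $c|g|$ and $C|g|$.

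Take $r\in(2,\kappa)$, and let norms be conditional on $\mathcal H$. On $\{\sigma_{t-D}^2\le R\}$, the later variances in half $j$ have bounded $r$-th moments, and they are at least $s_j$. Orthogonality and Burkholder's inequality give $c|g|\le\|W\|_2\le\|W\|_r\le C|g|$. As $W$ is centered, $\|y'+W\|_r\le C\|y'+W\|_2$ and $\|y'+W\|_2\ge c|g|$. The Paley--Zygmund inequality gives $|y'+W|\ge c|g|$ with conditional probability at least some $c_1>0$. Also $\sigma_t^2>C$ with conditional probability at most $c_1/2$, if $C$ is large. This proves \eqref{anti}.

The event in \eqref{anti} is $\F_{t-1}$-measurable. Its indicators, centered by their conditional probabilities, are martingale differences along each residue class modulo $D$. By Azuma's inequality, their total is below $-\varepsilon N$ with probability at most $De^{-c\varepsilon^2N/D}$. This permits a union bound over $\Theta_N$. By the ergodic theorem, w.h.p.\ at least $h/2$ of the times considered have $\sigma_{t-D}^2\le R$. Hence, for every $\theta\in\Theta_N$, the event in \eqref{anti} occurs at least $cN$ times.
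\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem3}]
Call $t$ \emph{regular} if
\[
\sigma_t^2\le R\qquad\text{and}\qquad \frac1R\le\frac1\ell\sum_{l<\ell}X_{t-1-l}^2\le R\quad\text{for all }1\le\ell<t .
\]
Let $T'=C_1T$, and consider the intervals $(0,T']$, $(h-2T',h-T']$ and $(h+T',h+2T']$. For a large $R$, not depending on $C_1$, w.h.p.\ at least half of the times in each interval are regular. Indeed, in a stationary regime the backward averages are positive and converge almost surely to $\mu s_j$. So a given time is regular with probability close to one, and the ergodic theorem applies. In the third interval, an average may also include the last $\ell_1$ terms of half $1$. Their sum is $\mu s_1\ell_1+o_p(\ell_1+T')$, uniformly in $\ell_1$, so it suffices to enlarge $R$.

Let $G(\theta)\le T$. Each regular time with $|v_t-\sigma_t^2|>|s_1-s_2|/8$ contributes at least $c$ to $G$. For large $C_1$, the three intervals therefore contain regular times $t_0,t_1,t_2$ at which $|v_t-\sigma_t^2|\le|s_1-s_2|/8$. In particular $v_t\le C$ at these times. For $t=t_1,t_2$, write
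\[
u_{i,t}=\beta_i^{t-t_0}u_{i,t_0}+\tilde u_{i,t},\qquad \tilde u_{i,t}=a_i\sum_{l<t-t_0}\beta_i^lX_{t-1-l}^2 .
\]

Call a component \emph{fast} if $1-\beta_i>\zeta$, and \emph{slow} otherwise. Lemma \ref{lem2} with $D=3$ gives
\[
\Big|\sum_ia_i-A\Big|=|g_0|\le C\zeta^{10},\qquad \sum_ia_i(\beta_i-B)^2=g_2-2Bg_1+B^2g_0\le C\zeta^{10}.
\]
Thus $\sum_{\rm slow}a_i\le C\zeta^{10}$, and $\sum_ia_i|\beta_i-B|\le C\zeta^5$ by the Cauchy--Schwarz inequality. For a fast component, $\sum_l(l+1)|\beta_i^l-B^l|\le2|\beta_i-B|\zeta^{-3}$. Hence
\[
\sum_{l\ge0}(l+1)\Big|\sum_{\rm fast}a_i\beta_i^l-AB^l\Big|\le C\zeta^2 .
\]
At a regular time, $X_{t-1-l}^2\le R(l+1)$. The fast initial terms are at most $C(1-\zeta)^{h/2}=o(1)$. Also, $U_t$ differs from $A\sum_{l<t-t_0}B^lX_{t-1-l}^2$ by $O_p(B^{T'})$ at $t_1$ and $t_2$. So the fast components sum to $U_t+o_p(1)$ at both times, and
\[
\Big|\omega+\sum_{\rm slow}u_{i,t_j}-s_j\Big|\le\frac{|s_1-s_2|}8+o_p(1),\qquad j=1,2 .
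\]

Consequently some slow component $(a,\beta)$ moves by at least $|s_1-s_2|/(2k)$ between $t_1$ and $t_2$. Its initial term moves by at most $CTb\beta^{h/2}\le CT/N$, so $|\tilde u_{t_2}-\tilde u_{t_1}|\ge c$. Put $\Lambda=\min(1/b,N)$. Regularity and summation by parts give $ca\Lambda\le\tilde u_{t_j}\le Ca\Lambda$ for $j=1,2$. Since $\tilde u_{t_1}\le v_{t_1}\le C$, we conclude that $c\le a\Lambda\le C$. Finally,
\[
c\le|\tilde u_{t_2}-\tilde u_{t_1}|\le a\sum_{l<t_2-t_1}X_{t_2-1-l}^2+(1-\beta^{t_2-t_1})\tilde u_{t_1}\le CaT .
\]
Hence $\Lambda\le CT=o(N)$. So $\Lambda=1/b$, and \eqref{slow} follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem4}]
We may assume $T\to\infty$. If the change is not a scale change, then $(A_1,A_1B_1)\ne(A_2,A_2B_2)$. Lemma \ref{lem2}, applied to both halves, gives $\min G\ge cN$.

For a scale change, suppose that $G(\theta)\le T$, and take the component in \eqref{slow}. We derive a contradiction in each case.

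\emph{Case 1: $k=1$ and $A>0$.} Lemma \ref{lem2} gives $a\to A$, whereas \eqref{slow} gives $a\to0$.

\emph{Case 2: absorbable, $\kappa>2$.} For $1/(2b)\le l\le1/b$ we have $g_l\ge a\beta^l-AB^l\ge cb$, because $b\le\zeta\to0$. Whenever $T=O(\sqrt N)$, these lags are below $N^{2/3}$, and Lemma \ref{lem2} gives
\begin{equation}\label{Nb}
G(\theta)\ge cNb\ge cN/T .
\end{equation}
This exceeds $T$ if $T=o(\sqrt N)$.

\emph{Case 3: absorbable, $1<\kappa\le2$.} For each power of two $\ell\in[1/(2\zeta),CT]$, cut half $1$ into blocks of length $\ell$. Let $x=C_0\ell$, with $C_0$ to be chosen. In each block, let $\tilde\sigma_t^2\le\sigma_t^2$ be the variance process restarted from $s_1$ with the same innovations. Call the block a \emph{burst} if $\tilde\sigma_t^2>x$ somewhere in it. These events are independent across blocks.

To bound the probability of a burst, let $\nu$ count the times in the second half of a block with $\sigma_t^2>2x$. By \eqref{tail}, $\E\nu\ge c\ell x^{-\kappa}$. We can write $\sigma_{t+l}^2=\Pi\sigma_t^2+\rho$, where $(\Pi,\rho)$ is independent of $\sigma_t^2$, $\E\Pi=(A+B)^l$ and $0\le\rho\le\sigma_{t+l}^2$. Therefore
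\begin{align*}
\Pb(\sigma_t^2>2x,\ \sigma_{t+l}^2>2x)&\le Cx^{-2\kappa}+x^{-1}(A+B)^l\,\E(\sigma_t^2;\ \sigma_t^2>2x)\\
&\le Cx^{-\kappa}\{x^{-\kappa}+(A+B)^l\}.
\end{align*}
Thus $\E\nu^2\le C\ell x^{-\kappa}$, and $\Pb(\nu>0)\ge(\E\nu)^2/\E\nu^2\ge c\ell x^{-\kappa}$. At these times $\E(\sigma_t^2-\tilde\sigma_t^2)\le C(A+B)^{\ell/2}$. So a burst has probability at least $c\ell^{1-\kappa}$.

By Chebyshev's inequality, there are at least $c_2N\ell^{-\kappa}$ bursts before the last full block, except with probability $C\ell^\kappa/N$. Summing over $\ell$ gives a failure probability of at most $CT^\kappa/N\to0$.

Choose $R$ with $P_1(\sigma_t^2>R-1)\le1/4$. Call a block \emph{calm} if $\sigma_t^2\le R$ for at least half of its times. The part of $\sigma_t^2$ generated by the last $\lceil\sqrt\ell\rceil$ innovations differs from $\sigma_t^2$ by at most $C(A+B)^{\sqrt\ell}$ in mean. Hoeffding's inequality along residue classes then shows that a block fails to be calm with probability at most $C\ell e^{-c\sqrt\ell}$. By Markov's inequality, at most $c_2N\ell^{-\kappa}/2$ blocks fail to be calm, except with probability $C\ell^\kappa e^{-c\sqrt\ell}$. The sum of these probabilities over $\ell\ge1/(2\zeta)$ tends to zero. So w.h.p., for every $\ell$, at least $c_2N\ell^{-\kappa}/2$ bursts are followed by a calm block. This event does not involve $\theta$.

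Now choose $\ell$ with $\ell\le1/b<2\ell$. In a burst, $\sum X_t^2\ge(x-s_1)/A\ge x/2$. Throughout the next block, therefore,
\[
v_t\ge a\beta^{2\ell}x/2\ge c_3C_0,
\]
where $c_3$ depends only on the constant in \eqref{slow}. Take $C_0=2R/c_3$. Each calm block following a burst then contributes at least $\ell/2$ to $G$. Hence $G(\theta)\ge cN\ell^{1-\kappa}\ge cNT^{1-\kappa}$. This exceeds $T$, because $T^\kappa=o(N)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem5}]
Fix $r\in(2,\kappa)$. Within a regime,
\[
X_t^2-\E X_t^2=\mu\xi_t+\frac{\sigma_t^2-\sigma_{t+1}^2}{1-A-B}.
\]
At $t=h$ there is one additional term, which is bounded in $L^r$. Let $Y_1=0$ and $Y_{t+1}=\beta Y_t+\xi_t$. Summation by parts shows that $Z_t-a\mu Y_t$ is $O(N^{-1/2})$ in $L^r$, and that its maximum over $t,a,b$ is $O_p(N^{1/r-1/2})$. Burkholder's inequality then gives
\begin{equation}\label{mom}
\|Z_t\|_r\le CN^{-1/4},\qquad \|Z_{t+1}-Z_t\|_r\le CN^{-1/2}.
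\end{equation}

Cut the window into blocks of length $\lceil\sqrt N\rceil$. By the inequalities of Doob and Burkholder, some partial sum of $\xi_t$ within a block exceeds $\varepsilon\sqrt N$ in modulus with probability at most $C\varepsilon^{-r}N^{1/2-r/4}\to0$. Summation by parts gives $\max_t|Y_t|=o_p(\sqrt N)$, uniformly in $b$. This proves the first claim.

For the other claims, first fix $a\sqrt N$ and $b\sqrt N$. By \eqref{mom} we may take $I$ to be the whole half. Summing the recursion for $Z_t$ gives $\sum_IZ_t=O_p(\sqrt N)$. Squaring the recursion for $Y_t$ gives
\[
(1-\beta^2)\sum_IY_t^2=\sum_I\xi_t^2+2\beta\sum_IY_t\xi_t+o_p(N)=2h\,\E\sigma_t^4+o_p(N),
\]
because the martingale $\sum Y_t\xi_t$ has predictable variation $o_p(N^2)$. This proves both claims for $y_t\equiv1$.

For centered $y_t$, cut $I$ into blocks of a fixed length $\ell$. By \eqref{mom}, we may replace $Z_t$ by its value at the start of its block. By H\"older's inequality, the two sums are then bounded in $L^1$ by $CN^{3/4}\delta_\ell$ and $C\sqrt N\delta_\ell$. Here $\delta_\ell$ is the $L^{r/(r-2)}$ norm of a block average of $y_t$, and it tends to zero by the ergodic theorem.

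Finally, replacing $b$ by $b'$ changes the vector $Z/a$ by at most $(|b-b'|/b')\,|Z/a|$ in norm. Since $|Z|^2=O_p(\sqrt N)$, uniformity follows by using a finite grid of values of $b\sqrt N$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem6}]
Fix $\lambda$ and a large $R$. It suffices to consider $\theta\in\Theta_N$ with $F_\lambda(\theta)\le\sqrt{NVJ}$. All bounds below hold w.h.p., uniformly over these $\theta$.

We have $G(\theta)\le C\sqrt N$. By Lemma \ref{lem3} and \eqref{Nb}, one component has $a$ and $b$ of exact order $N^{-1/2}$. If $A=0$, there is no other component. If $A>0$, the other component satisfies $(a',\beta')=(A,B)+O(N^{-1/4})$, because $g_0$ and $g_1$ are $O(N^{-1/4})$ by Lemma \ref{lem2}.

Using the stationary past of the regime at time $t$, define
\[
\Phi_t=\sum_{l\ge0}\Big(\frac{1+B}2\Big)^lX_{t-1-l}^2,\qquad f_t=\sum_{l\ge0}(a'\beta'^{\,l}-AB^l)X_{t-1-l}^2,
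\]
with $f_t=0$ if $A=0$. On $\{\Phi_t\le R\}$, the variance $\sigma_t^2$ is bounded, and
\begin{equation}\label{lin}
f_t=(a'-A)\phi_t+(\beta'-B)\phi_t'+O(N^{-1/2}).
\end{equation}
Here $\phi_t$ and $\phi_t'$ are stationary, do not depend on $\theta$, and are bounded on this event.

All components are bounded at a time $t_0\le C\sqrt N$, so their initial values are negligible after time $N^{2/3}$. Let $I_j$ be half $j$ without its first $\lceil N^{2/3}\rceil$ times. For $t\in I_1$ with $j=1$, and for $t>h+(\log N)^2$ with $j=2$, equation \eqref{dec} gives
\[
v_t-\sigma_t^2=\omega+\frac{a\mu}b\,\bar s_t-s_j+Z_t+f_t+o(N^{-1}).
\]
On $I_j$ this equals $d_j+Z_t+f_t+o(N^{-1})$, where $d_j=\omega+(a\mu/b-1)s_j$. A positive fraction of the times have $\Phi_t\le R$, and at these times $Z_t+f_t=o(1)$. Since $G=o(N)$, both $d_1$ and $d_2$ tend to zero. As $s_1\ne s_2$, we obtain $a\mu/b\to1$ and $\omega\to0$.

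\emph{Cost of the fluctuations.} Put $y_t=\sigma_t^{-4}\mathbf 1\{\Phi_t\le R\}$. The times in $I_j$ contribute at least
\[
\frac{1-2\lambda}4\sum_{I_j}y_t(d_j+f_t+Z_t)^2-o(1)
\]
to $F_\lambda$. Since $F_\lambda$, $\sum y_tf_t^2$ and $\sum Z_t^2$ are all $O(\sqrt N)$, we have $d_j=O(N^{-1/4})$. By \eqref{lin} and Lemma \ref{lem5}, the cross term $\sum y_t(d_j+f_t)Z_t$ is $o(\sqrt N)$. Dropping the non-negative term $\sum y_t(d_j+f_t)^2$ and using Lemma \ref{lem5} again, we see that $I_1\cup I_2$ contributes at least
\[
(1-2\lambda)V_RNb/4-o(\sqrt N).
\]
Here $V_R$ is the average of $\E\sigma_t^4\,\E y_t$ over the two regimes, and $V_R\uparrow V$ as $R\to\infty$.

\emph{Cost of the transition.} The times $h+(\log N)^2<t\le h+R/b$ lie outside $I_1\cup I_2$. If also $\Phi_t\le R$, then $v_t-\sigma_t^2=(s_1-s_2)e^{-b(t-h)}+o(1)$. Apply the ergodic theorem on consecutive intervals of length $\delta\sqrt N$, and let $\delta\downarrow0$. These times contribute at least $(J_{\lambda,R}-o(1))/b$, where
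\[
J_{\lambda,R}=\int_0^R\E\Big[K_\lambda\Big(1+\frac{(s_1-s_2)e^{-y}}{\sigma_t^2}\Big);\ \Phi_t\le R\Big]dy .
\]

Adding the two costs and minimizing over $b$ gives
\[
F_\lambda(\theta)\ge\{(1-2\lambda)NV_RJ_{\lambda,R}\}^{1/2}-o(\sqrt N).
\]
By monotone convergence, $J_{\lambda,R}\to J$ as $\lambda\downarrow0$ and $R\uparrow\infty$. The lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem7}]
If $\gamma=1$, take $Q$ to be standard white noise. Then $\log(p_0/p_z)\le CN+\frac12\sum X_t^2=O_p(N)$.

For an absorbable change, put
\[
b=\begin{cases}N^{-1/\kappa},&\kappa<2,\\ 2\sqrt{J/(NV)},&\kappa>2,\end{cases}\qquad
\eta=b^{2(\gamma-1)/3},\qquad \omega=\eta s_1,\qquad a=\frac{(1-\eta)b}{\mu}.
\]
Let $Q$ have intercept $\omega$, a component $U_t$ with coefficients $(A,B)$, and a component $u_t$ with coefficients $(a,\beta)=(a,1-b)$. Omit the first if $A=0$, and set any further components to zero. We have $A/(1-B)+a/b=1-\eta/\mu<1$. So the state follows a linear random recursion whose non-negative mean matrix has spectral radius below one. A stationary solution exists, and the solution from any fixed state approaches it in $L^1$.

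\emph{Step 1: the stationary state.} In this step the process follows the recursion of $Q$, started at $U_1=0$ and $u_1=\bar u=(1-\eta)s_1$. Put $\chi_t=u_t+aU_t/(1-A-B)$. Direct substitution gives
\[
\chi_{t+1}-\bar u=(1-\eta b)(\chi_t-\bar u)+(1-\eta)b\,\xi_t+\eta b(\chi_t-u_t),\qquad 0\le\chi_t-u_t\le CbU_t .
\]
Choose $r$ with $1+\frac23(\gamma-1)<r<\gamma$. Let $\Gamma$ be the maximum of $\|\sigma_t^2\|_r$ over any finite time horizon. We use the von Bahr--Esseen inequality, $\E|\sum_tx_t|^r\le2\sum_t\E|x_t|^r$ for martingale differences $x_t$ and $1\le r\le2$. Over the horizon it yields
\[
\|u_t-\bar u\|_r\le C\{b+(b^{r-1}/\eta)^{1/r}\}\,\Gamma=o(1)\,\Gamma .
\]
On the other hand, $U_{t+1}=(A\epsilon_t^2+B)U_t+A\epsilon_t^2(\omega+u_t)$ and $\|A\epsilon_t^2+B\|_r<1$. Hence $\Gamma\le C(1+\max_t\|u_t\|_r)$. Together these bounds give $\Gamma\le C$ for large $N$, whatever the horizon. Letting $t\to\infty$, we find that, for some $\delta_N\to0$, the set
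\[
\mathcal U_N=\{|u-\bar u|\le\delta_N,\ U\le\log N\}
\]
has stationary probability tending to one.

\emph{Step 2: the order of the likelihood ratio.} We return to the window centered at the change. Let $v_t$ be the variances fitted by $Q$ from $z\in\mathcal U_N$. On half $j$, equation \eqref{dec} gives
\[
v_t-\sigma_t^2=(\bar s_t-s_j)+Z_t+e_t+f_t,\qquad e_t=\eta(s_1-\bar s_t)+(u_1-\bar u)\beta^{t-1}.
\]
Here $f_t$ is the error of the fitted $(A,B)$ component. It decays by the factor $B$ at each step within a half, so $\sum f_t^2=O_p((\log N)^2)$. Its negative part is $O_p(1)$ uniformly in $t$. Also $\max|e_t|\to0$, and $\sum e_t^2=o(1/b)$ because $N\eta^2=O(b^{-1+(\gamma-1)/3})$. The squares of $\bar s_t-s_j$ sum to $O(1/b)$.

Apply the expansion \eqref{ma} from the start of each half. Up to a vector of norm $O_p(\sqrt b)$, the vector $Z$ equals $\sum_t\xi_tc^{(t)}$, with non-random $c^{(t)}\in\mathbb R^N$ and $|c^{(t)}|^2\le Cb$. This martingale has predictable variation at most $Cb\sum\sigma_t^4$. We have $\sum\sigma_t^4=O_p(N^{2/\gamma})$. For $\kappa>2$ this follows by taking expectations. For $\kappa<2$ it follows from \eqref{tail}, after truncating $\sigma_t^2$ at a large multiple of $N^{1/\kappa}$. Lenglart's inequality now gives $|Z|^2=O_p(1/b)$. Altogether, $\sum(v_t-\sigma_t^2)^2=O_p(1/b)$.

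The slow component is at least $c$ at all times, w.h.p. Up to time $2/b$ this follows from its initial value. Afterwards it follows from $X_t^2\ge\min(s_1,s_2)\epsilon_t^2$ and a chi-squared tail bound. Together with the bound on the negative part of $f_t$, this gives $\max_t\sigma_t^2/v_t=O_p(1)$. Now
\[
\log\frac{p_0}{p_z}=\sum_tK(v_t/\sigma_t^2)+\frac12\sum_t(\epsilon_t^2-1)(\sigma_t^2/v_t-1).
\]
Since $K(x)\le(x-1)^2/(2x)$, the first sum is $O_p(1/b)$. The second sum is a martingale with predictable variation $O_p(1/b)$, so it is $o_p(1/b)$. As $1/b$ has order $N^{1/\gamma}$, the first assertion follows.

\emph{Step 3: the constant for $\kappa>2$.} Fix a large $R$, and recall that $\max|Z_t|=o_p(1)$. The first $(\log N)^2$ times of each half contribute $o_p(1/b)$ to $\sum K(v_t/\sigma_t^2)$. By the ergodic theorem, as in Lemma \ref{lem6}, the other times in $(h,h+R/b]$ contribute at most $(J+o_p(1))/b$.

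At all remaining times, $|v_t-\sigma_t^2|\le Ce^{-R}+o_p(1)$. There, w.h.p.,
\[
K(v_t/\sigma_t^2)\le(\tfrac14+Ce^{-R})(v_t-\sigma_t^2)^2/\sigma_t^4 .
\]
Over these times, $v_t-\sigma_t^2$ differs from $Z_t$ by a vector of squared norm at most $(Ce^{-2R}+o_p(1))/b$. Lemma \ref{lem5} gives $\sum_tZ_t^2/\sigma_t^4=NbV+o_p(\sqrt N)$. Letting $R\to\infty$, we obtain
\[
\log\frac{p_0}{p_z}\le(1+o_p(1))\Big(\frac{NbV}4+\frac Jb\Big)=(1+o_p(1))\sqrt{NVJ}.\qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Bardet, J.-M., Kengne, W. and Wintenberger, O. (2012). Multiple breaks detection in general causal time series using penalized quasi-likelihood. \emph{Electron. J. Statist.} 6.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\item Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23.
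\item Davis, R. A., Lee, T. C. M. and Rodriguez-Yam, G. A. (2008). Break detection for a class of nonlinear time series models. \emph{J. Time Series Anal.} 29.
\item Diebold, F. X. (1986). Modeling the persistence of conditional variances: a comment. \emph{Econometric Rev.} 5.
\item Ding, Z. and Granger, C. W. J. (1996). Modeling volatility persistence of speculative returns: a new approach. \emph{J. Econometrics} 73.
\item D\"umbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29.
\item Engle, R. F. and Lee, G. G. J. (1999). A long-run and short-run component model of stock return volatility. In \emph{Cointegration, Causality, and Forecasting}. Oxford University Press.
\item Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119.
\item Fryzlewicz, P. and Subba Rao, S. (2014). Multiple-change-point detection for auto-regressive conditional heteroscedastic processes. \emph{J. R. Statist. Soc. B} 76.
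\item Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1.
\item Hillebrand, E. (2005). Neglecting parameter changes in GARCH models. \emph{J. Econometrics} 129.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131.
\item Kokoszka, P. and Leipus, R. (2000). Change-point estimation in ARCH models. \emph{Bernoulli} 6.
\item Lamoureux, C. G. and Lastrapes, W. D. (1990). Persistence in variance, structural change, and the GARCH model. \emph{J. Bus. Econom. Statist.} 8.
\item Mikosch, T. and St\u{a}ric\u{a}, C. (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \emph{Ann. Statist.} 28.
\item Mikosch, T. and St\u{a}ric\u{a}, C. (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \emph{Rev. Econom. Statist.} 86.
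\item Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.
\item Nelson, D. B. and Foster, D. P. (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62.
\item Ng, W. L., Pan, S. and Yau, C. Y. (2017). Inference for multiple change-points in linear and non-linear time series models. arXiv:1703.00647.
\item Ng, W. L., Pan, S. and Yau, C. Y. (2022). Bootstrap inference for multiple change-points in time series. \emph{Econometric Theory} 38.
\item Pein, F., Sieling, H. and Munk, A. (2017). Heterogeneous change point inference. \emph{J. R. Statist. Soc. B} 79.
\item Romano, G., Rigaill, G., Runge, V. and Fearnhead, P. (2022). Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. \emph{J. Amer. Statist. Assoc.} 117.
\item Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51.
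\item Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Statist.} 14.
\item Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117.
\item Yau, C. Y. and Zhao, Z. (2016). Inference for multiple change points in time series via likelihood ratio scan statistics. \emph{J. R. Statist. Soc. B} 78.
\end{list}

\end{document}
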